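\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WF}{\mathcal{WF}}
\newcommand{\BS}{\mathcal{BS}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tle}{\trianglelefteq}

\begin{document}

\title{Sample Path Comparison of Delivery and Coding Policies in Data Clusters with Equal Chunk Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a data cluster, files are cut into chunks, erasure-coded, and spread at random over $m$ servers. Shah, Bouillard and Baccelli proved that water-filling and batch sampling give smaller workloads and delays than random delivery in the increasing convex order. We strengthen this comparison in their basic model, where all chunks have the same size.

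For arbitrary arrival times and file sizes, we construct a coupling under which, on every sample path, the workloads under water-filling, batch sampling and random delivery are ordered by submajorization. Adding code redundancy helps in the same sense, and water-filling is optimal among policies that do not see future placements. The same comparisons hold for the vectors of block delays. The delay of each request of at least $m$ chunks is ordered across the three policies on every path, while for smaller requests even the usual stochastic order can fail.

For stable Poisson input with any file size law, we bound the delay under each of the three policies, in the usual stochastic order, by the delay in independent $M/GI/1$ queues. Finally, when no server holds two blocks of a file and the coding overhead vanishes fast enough, we compute the large-system limit of the steady state delay divided by $\log(\alpha/(\alpha-k+1))$, for a file stored with an $(\alpha,k)$ code.
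\end{abstract}

\section{Introduction}\label{sec:Intro}

Erasure coding gives a storage cluster a choice. If a file of $k$ chunks is stored as $\alpha_k$ coded blocks, any $k$ of which recover it, then a request can avoid the busiest servers. Shah, Bouillard and Baccelli \cite{SBB17} modeled this choice for a cluster of $m$ servers and studied three delivery policies: water-filling ($\WF$), batch sampling ($\BS$), and the workload agnostic balanced random policy ($\BR$). Their main result \cite[Theorems 2 and 3]{SBB17} is that workloads and delays under $\WF$ and $\BS$ are smaller than under $\BR$ in the increasing convex order. For a restricted class of file size laws, they deduced a bound on delays by independent queues, again in that order \cite[Theorem 5]{SBB17}.

Their induction uses the fact that $\BR$ ignores the workloads. It therefore does not compare $\WF$ with $\BS$ over time, or one redundant code with another. A small example shows the obstacle to a sample path argument. The workload vector $(\frac12,\frac12)$ is better balanced than $(1,0)$. After one unit of work is sent to a least loaded server, the vectors become $(\frac12,\frac32)$ and $(1,1)$, and the comparison is reversed. The abstract of \cite{SBB17} indeed states that the policies cannot in general be compared on sample paths.

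Is there nevertheless a coupling that avoids such pairs of states? Does more redundancy always reduce workloads? Do independent queues bound the delay quantiles of a workload aware policy? We answer these questions when all chunks have the same size, which is the main setting of \cite{SBB17}.

\underline{Contributions:} We compare systems by the number of blocks that will still be unfinished at each future instant. The resulting order is stronger than submajorization and, unlike it, is preserved by the dynamics. For equal chunk sizes we prove the following.
\begin{enumerate}
\item For arbitrary arrival times and file sizes, there is a coupling under which
\[
W_n^{\WF}\prec_s W_n^{\BS}\prec_s W_n^{\BR}\qquad\text{for all } n
\]
on every sample path. Here $W_n$ is the workload vector and $\prec_s$ is submajorization. Under $\WF$ and $\BS$, workloads decrease in the same sense when the $\alpha_k$ increase. Moreover, $\WF$ is optimal among all policies that do not see future placements (Theorem~\ref{thm:Workload}).

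\item The coupling also orders block completion times, vectors of block delays, and the delays of requests with $k\ge m$ chunks under the three policies. It implies both comparison theorems of \cite{SBB17} (Theorem~\ref{thm:Delay}). The threshold is exact: for each $k<m$, the usual stochastic order can fail for the delay of the third request (Proposition~\ref{prop:Sharp}).

\item For Poisson input, the workloads rounded up to whole blocks are associated under all three policies (Theorem~\ref{thm:Association}). For stable input, it follows that the bound of \cite[Theorem 5]{SBB17} holds in the usual stochastic order and for every file size law (Theorem~\ref{thm:Bound}).

\item For stable Poisson input, suppose that no server holds two blocks of a file, and let $R_k=\alpha_k/(\alpha_k-k+1)$. We find the limit of the steady state delay divided by $\log R_k$ as $m$ and $R_k$ grow at fixed load. This requires the scaled size-biased file size law to converge and the mean coding overhead to be $O(1/R_k)$ (Theorem~\ref{thm:Scaling}).
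\end{enumerate}

\underline{Related Work:} The closest later result is due to Wang et al.\ \cite{WHJ19}. They proved the steady state independence bound, in the usual stochastic order, when each job sends a fixed number $k\le m$ of tasks to random servers. They allow general i.i.d.\ task sizes, but routing does not depend on the workloads. The $\BR$ case of Theorem~\ref{thm:Bound} is in essence their result, and the idea of seeking association at times other than arrival instants is theirs. What is new here is the treatment of workload aware policies.

Coupling allocations by rank and propagating majorization is a method of Azar et al.\ \cite{ABK99} for balls and bins. Park \cite{Par12} applied it to the rule that puts $k$ balls in the least loaded of $d$ bins. She described that rule by discarding the highest balls, proved monotonicity in $d$, and identified the role of the ratio $d/(d-k)$. Those models have integer loads and no service. Rank couplings are also used for queue lengths under exponential service \cite{MBL18}. For single tasks that may use every server, optimality properties of joining the least workload are classical \cite{Dal87}. A minimax optimality of water-filling in online allocation, also in terms of majorization, was recently shown in \cite{BDK26}.

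For least-workload routing with boundedly many sampled servers, Shneer and Stolyar \cite{ShS21} proved asymptotic independence as $m\to\infty$, using monotonicity in the initial state. Hellemans and Van Houdt \cite{HeV18} derived an integral equation for the limiting workload law with single tasks. Our Lemma~\ref{lem:Marginal} rests on an inequality of the same form for finite $m$. Our passage to integer workloads is related to Crommelin's device of observing an $M/D/s$ queue once per service time \cite{Cro32}. Lemma~\ref{lem:Attractive} extends a familiar monotonicity of the supermarket model \cite{LuM06}. As in large fork-join queues \cite{SVZ23}, the constant in our scaling law is found by conditioning on the common arrivals.

\underline{Organization:} Section~\ref{sec:Model} recalls the model and puts the three policies in a common form. Section~\ref{sec:Comparison} contains the sample path comparisons, Section~\ref{sec:Bounds} the association property and the delay bounds, and Section~\ref{sec:Scaling} the scaling law. Section~\ref{sec:Conclusions} lists what remains open. The more technical proofs are in the Appendix.

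\section{System Model}\label{sec:Model}

We use the model of \cite{SBB17} with a fixed chunk size. There are $m$ FCFS servers, and units are chosen so that serving a block takes one unit of time. A file of $k\ge1$ chunks is coded into $\alpha_k\ge k$ blocks, any $k$ of which suffice. We write $|x|$ for the sum of the entries of a nonnegative vector and $\one=(1,\ldots,1)$. The operations $\vee$, $\wedge$, $(\cdot)^+$ and $\ceil{\cdot}$ act entrywise. A vector in $\mathbb Z_+^m$ is {\em balanced} if its entries differ by at most one.

Request $n=0,1,\ldots$ arrives at time $t_n$ and has $\kappa_n$ chunks, where $0\le t_0\le t_1\le\cdots$. We call $(t_n,\kappa_n)_{n\ge0}$ the {\em input}. Given the input, the placement vectors $a_n$ are independent, and $a_n$ is uniform among balanced vectors with $|a_n|=\alpha_{\kappa_n}$. A policy selects a routing vector $s_n\in\mathbb Z_+^m$ with $s_n\le a_n$ and $|s_n|=\kappa_n$. It is {\em non-anticipating} if $s_n$ depends only on the input, on $a_0,\ldots,a_n$, and on independent randomization. With $\tau_n=t_{n+1}-t_n$, the workload $W_n$ seen by request $n$ and its delay $D_n$ are
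\begin{equation}\label{eq:Recursion}
W_0=\mathbf 0,\qquad W_{n+1}=(W_n+s_n-\tau_n\one)^+,\qquad D_n=\max_{i:\,s_n^i>0}(W_n^i+s_n^i).
\end{equation}
We write $W(t)$ for the right-continuous workload process.

{\em Delivery policies:} For a request of size $k$, both $\BR$ and $\BS$ take $\floor{k/m}$ blocks from every server. They take the remaining blocks from distinct servers that hold a further block. These servers are chosen at random under $\BR$, and are the least loaded ones under $\BS$. The policy $\WF$ takes blocks one at a time, each from a least loaded server that still holds one, and updates the workload after each choice.

The following definition covers all three policies and all codes.

\begin{definition}\label{def:Scheme}
A {\em scheme} is a sequence of integer pairs $(\ell_k,\beta_k)_{k\ge1}$ with $0\le m\ell_k\le k\le\beta_k$.

The {\em mark} $\xi$ of a request consists of its size $k$ and two independent uniform orderings of the servers, a dealing order and a priority order. Let $b[\beta]$ be the vector obtained by dealing $\beta$ blocks cyclically in the dealing order. Set $b=b[\beta_k]$ and $\sigma=b[k]$.

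At workload $w\in\mathbb R^m$, the $j$th block of server $i$ has {\em height} $w^i+j$. It is {\em optional} if $\ell_k<j\le b^i$. The scheme requests the first $\ell_k$ blocks of every server and the $k-m\ell_k$ lowest optional blocks, with ties resolved by priority. If $s$ is the resulting routing vector, we set $\Phi(w,\xi)=w+s$. We denote by $D(w,\xi)$ the greatest height of a requested block.
\end{definition}

The vector $b[\beta]$ is uniform among balanced vectors of sum $\beta$, and it is nondecreasing in $\beta$. In particular, $\sigma$ has the law of a $\BR$ routing vector and $\ell_k\one\le\sigma\le b$. The three policies are the schemes
\[
\WF:\ (0,\alpha_k),\qquad
\BS:\ \bigl(\floor{k/m},\ \min\{\alpha_k,\,m\floor{k/m}+m\}\bigr),\qquad
\BR:\ \bigl(\floor{k/m},\,k\bigr).
\]
We say that a scheme $\cP$ is {\em at least as flexible} as a scheme $\cP'$ if $\ell_k\le\ell_k'$ and $\beta_k\ge\beta_k'$ for all $k$. For a given code, $\WF$ is at least as flexible as $\BS$. Every scheme is at least as flexible as $\BR$. Increasing the $\alpha_k$ can only increase the flexibility of $\WF$ and of $\BS$.

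Theorems~\ref{thm:Workload} and~\ref{thm:Delay} hold for every input. The later results use the following assumption.

\begin{assumption}[Stable Poisson input]\label{ass:Poisson}
Arrivals form a Poisson process of rate $\lambda$. The sizes are independent of the arrivals and are i.i.d.\ copies of a variable $\kappa$ with law $\pi$. The load per server $\rho=\lambda E[\kappa]/m$ is less than $1$.
\end{assumption}

Under this assumption, $D_n^k$ denotes the delay of request $n$ when its size is set to $k$.

\section{Comparison of Delivery and Coding Policies}\label{sec:Comparison}

\subsection{An order on workload vectors}

We write $X\le^{st}Y$ if $E[g(X)]\le E[g(Y)]$ for all increasing $g$, and $X\le^{icx}Y$ if this holds for all increasing convex $g$. We write $w\prec_s w'$ if, for each $j$, the sum of the $j$ largest entries of $w$ is at most that of $w'$. This is equivalent to $\sum_i(w^i-x)^+\le\sum_i(w'^i-x)^+$ for all real $x$. It implies $\phi(w)\le\phi(w')$ for every symmetric increasing convex $\phi$; see \cite{MOA11}.

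For $w\in\mathbb R^m$ and $y\in\mathbb R$, let
\[
T_y(w)=\sum_{i=1}^m\ceil{w^i-y}^+,\qquad N_y(w)=\#\{i:w^i>y\}.
\]
For $y\ge0$, $T_y(W(t))$ counts the blocks present at time $t$ that finish after time $t+y$. Since $\ceil{z}^+-\ceil{z-1}^+$ is the indicator of $z>0$, we have, for $s\in\mathbb Z_+^m$,
\begin{align}
T_y(w)-T_{y+1}(w)&=N_y(w),\label{eq:TN}\\
T_y(w+s)-T_y(w)&=\#\{(i,j):1\le j\le s^i,\ w^i+j>y\},\label{eq:Tadd}\\
\int_x^{x+1}T_y(w)\,dy&=\int_x^\infty N_y(w)\,dy=\sum_{i=1}^m(w^i-x)^+.\label{eq:Tint}
\end{align}
By \eqref{eq:TN} and \eqref{eq:Tadd}, the sorted version of $w+s$ is determined by $w$ and the multiset of requested heights. Hence the tie-breaking rule affects neither the delay of a request nor the sorted workload that it leaves behind.

\begin{definition}
We write $w\tle w'$ if $T_y(w)\le T_y(w')$ for every real $y$.
\end{definition}

This relation is transitive and does not depend on the order of the entries. By \eqref{eq:Tint}, it implies $w\prec_s w'$. It excludes the pair in the Introduction, because $T_0(\frac12,\frac12)>T_0(1,0)$. The next two lemmas are proved in the Appendix.

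\begin{lemma}\label{lem:OneStep}
For any scheme, any $w\in\mathbb R^m$ and any mark $\xi$ of size $k$,
\begin{equation}\label{eq:OneStep}
T_y(\Phi(w,\xi))=\max\bigl\{T_y(w+\ell_k\one),\ T_y(w+b)-(\beta_k-k)\bigr\}.
\end{equation}
If $s'$ is an integer vector with $\ell_k\one\le s'\le b$ and $|s'|=k$, then
\[
\Phi(w,\xi)\tle w+s'\qquad\text{and}\qquad D(w,\xi)\le\max_{i:\,s'^i>0}(w^i+s'^i).
\]
\end{lemma}

\begin{lemma}\label{lem:Preserve}
Let $w\tle w'$.
\begin{enumerate}
\item[(i)] If both vectors are sorted in decreasing order and $b$ is balanced, then $w+b\tle w'+b$.
\item[(ii)] For every $\tau\ge0$, $(w-\tau\one)^+\tle(w'-\tau\one)^+$.
\end{enumerate}
\end{lemma}

\subsection{Comparison of policies}

The following is our main result. Primes refer to the system run under $\cP'$.

\begin{theorem}\label{thm:Workload}
Fix any input. All schemes and all non-anticipating policies, started empty, can be realized on one probability space with the following property. Suppose that either
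\begin{enumerate}
\item[(a)] $\cP$ and $\cP'$ are schemes and $\cP$ is at least as flexible as $\cP'$, or
\item[(b)] $\cP$ is $\WF$ and $\cP'$ is a non-anticipating policy for the same code.
\end{enumerate}
Then, on every sample path and for all $n$,
\[
W_n\tle W_n'\qquad\text{and}\qquad W_n+s_n\tle W_n'+s_n'.
\]
In particular $W_n^{\WF}\prec_s W_n^{\BS}\prec_s W_n^{\BR}$, and $W_n^{\WF}$ and $W_n^{\BS}$ are nonincreasing in $(\alpha_k)$ for $\prec_s$.
\end{theorem}

\begin{IEEEproof}
All systems use the same marks $\xi_n$, which are independent given the input, but each system reads them by rank. When request $n$ arrives, the system numbers its servers in decreasing order of workload, with ties resolved by index, and applies $\xi_n$ to this numbering. A general policy receives the placement $b[\alpha_{\kappa_n}]$ in this numbering. Given the input, the numbering is determined by the past, while $\xi_n$ is independent of the past and has a permutation invariant law. So in the original labels the marks are still independent and uniform, and each system has its correct law.

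We have $W_0\tle W_0'$. Suppose that $W_n\tle W_n'$, and let $w$ and $w'$ be the decreasing rearrangements of these vectors. Let $k=\kappa_n$, and let $\ell_k$ and $b=b[\beta_k]$ refer to $\cP$. Both $\ell_k\one$ and $b$ are balanced. By Lemma~\ref{lem:Preserve}(i), each of the two terms in \eqref{eq:OneStep} is at most as large at $w$ as at $w'$. Hence $\Phi(w,\xi_n)\tle\Phi(w',\xi_n)$, where $\Phi$ is the map of $\cP$.

Let $s'$ be the routing vector of $\cP'$, indexed by rank. In both cases (a) and (b) we have $\ell_k\one\le s'\le b$. Lemma~\ref{lem:OneStep} now gives
\[
\Phi(w,\xi_n)\tle\Phi(w',\xi_n)\tle w'+s'.
\]
Thus $W_n+s_n\tle W_n'+s_n'$, and Lemma~\ref{lem:Preserve}(ii) gives $W_{n+1}\tle W_{n+1}'$.
\end{IEEEproof}

Under a scheme the vector $W_n$ is exchangeable. Averaging a test function over permutations, as in \cite[Lemma 1]{SBB17}, therefore gives $W_n\le^{icx}W_n'$ in case (a). The choice $\cP'=\BR$ recovers \cite[Theorem 2]{SBB17}. Theorem~\ref{thm:Workload} also orders the total workload, the largest workload and the number of blocks in the system in the sense of $\le^{st}$, which does not follow from $\le^{icx}$.

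We turn to delays. The delay of a requested block is its completion time minus the arrival time of its request.

\begin{theorem}\label{thm:Delay}
Let $\cP$, $\cP'$ and the coupling be as in Theorem~\ref{thm:Workload}. The following hold for every $n$, the first three on every sample path.
\begin{enumerate}
\item[(i)] Among the blocks of requests $0,\ldots,n$, the $j$th completion occurs no later under $\cP$ than under $\cP'$, for every $j$.
\item[(ii)] The vector of delays of these blocks under $\cP$ is submajorized by that under $\cP'$.
\item[(iii)] If $\kappa_n\ge m$ and $\cP'$ is $\BS$ or $\BR$, then $D_n\le D_n'$. In particular, $D_n^{\WF}\le D_n^{\BS}\le D_n^{\BR}$ whenever $\kappa_n\ge m$.
\item[(iv)] Let $\cP'=\BR$, and let $\mathcal F_n$ be generated by the input and $\xi_0,\ldots,\xi_{n-1}$. Whatever the size $\kappa_n$, almost surely $E[g(D_n)\mid\mathcal F_n]\le E[g(D_n')\mid\mathcal F_n]$ for each increasing convex $g$.
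\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Delete all requests after request $n$. By Theorem~\ref{thm:Workload} and Lemma~\ref{lem:Preserve}(ii), $W(t)\tle W'(t)$ for all $t$. The number of blocks requested by time $t$ is the same in both systems, and $T_0$ counts those that are unfinished. This proves (i).

Let $x\ge0$. A block requested at time $u$ with delay $d$ is counted in $T_x(W(t))$ exactly when $u\le t<u+d-x$. Therefore
\[
\sum_{\text{blocks}}(d-x)^+=\int_0^\infty T_x(W(t))\,dt ,
\]
and this is at most the corresponding quantity for $\cP'$. The inequality for $x<0$ follows from the one for $x=0$. This proves (ii).

In (iii), $\cP'$ uses every server, so $D_n\le\max_i(W_n^i+s_n^i)\le\max_i(W_n'^i+s_n'^i)=D_n'$.

For (iv), let $\Gamma(w)=E[g(\max_{i:\sigma^i>0}(w^i+\sigma^i))]$, where $\sigma$ is uniform among balanced vectors of sum $\kappa_n$. The function $\Gamma$ is symmetric, increasing and convex. By Lemma~\ref{lem:OneStep} with $s'=\sigma$,
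\[
E[g(D_n)\mid\mathcal F_n]\le\Gamma(W_n)\le\Gamma(W_n')=E[g(D_n')\mid\mathcal F_n].
\]
\end{IEEEproof}

Taking expectations in (iv) recovers \cite[Theorem 3]{SBB17}. Part (iii) replaces $\le^{icx}$ in that theorem by a sample path inequality for requests of size $k\ge m$. The next result, proved in the Appendix, shows that this is impossible for every smaller size.

\begin{proposition}\label{prop:Sharp}
For all $1\le k<m$, there are a code and an input satisfying Assumption~\ref{ass:Poisson}, with $\pi_k>0$, for which $P(D_2^k>1)$ is strictly larger under $\BS$ than under $\BR$.
\end{proposition}

Nor need a small request benefit from the redundancy of other files. Take $m=3$, $\alpha_1=3$, and three simultaneous requests of sizes $2,2,1$ under $\BS$. If $\alpha_2=3$, the last request has delay $2$. If $\alpha_2=2$, it finds an idle server with probability $1/3$, and its mean delay is $5/3$.

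\section{Association and Delay Bounds}\label{sec:Bounds}

In this section we fix a scheme and work under Assumption~\ref{ass:Poisson}. A random vector $X$ is {\em associated} if $\mathrm{Cov}(f(X),g(X))\ge0$ for all bounded increasing $f$ and $g$. By induction on $|S|$, an associated vector satisfies
\begin{equation}\label{eq:Orthant}
P(X^i\le x^i\text{ for all }i\in S)\ge\prod_{i\in S}P(X^i\le x^i).
\end{equation}
We obtain association from the Harris--FKG inequality.

\begin{proposition}[see {\cite[Chapter 20]{LaP17}}]\label{prop:Harris}
Let $\eta$ be a Poisson process with finite intensity measure. Let $f$ and $g$ be bounded measurable functions of point configurations that do not decrease when a point is added. Then $\mathrm{Cov}(f(\eta),g(\eta))\ge0$.
\end{proposition}

This does not apply directly, because $\Phi(w,\xi)$ is not monotone in $w$. For instance, sending one block to the least loaded server maps $(0,\frac13)\le(\frac23,\frac13)$ to $(1,\frac13)$ and $(\frac23,\frac43)$. Monotonicity does hold on the integer lattice, as we show in the Appendix.

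\begin{lemma}\label{lem:Attractive}
If $z\le z'$ are vectors in $\mathbb Z^m$, then $z\le\Phi(z,\xi)\le\Phi(z',\xi)$ for every mark $\xi$.
\end{lemma}

To reduce to this case, place the marked Poisson process on $(-\infty,0)$. Let $\eta_t$ consist of its points in $[-t,0)$, and let $\eta^n$ consist of its last $n$ points. For a finite configuration $\eta=\{(u_j,\xi_j)\}_{j=1}^J$ with $u_1<\cdots<u_J<0$, let $W[\eta]$ be the workload at time $0$ of an initially empty system fed by $\eta$. Then $W[\eta_t]$ has the law of $W(t)$, and $W[\eta^n]$ has the law of $W_n$. Since $\Phi$ commutes with adding multiples of $\one$, the times at which the servers become free satisfy
\[
V_0=-\infty\cdot\one,\qquad V_j=\Phi(V_{j-1}\vee u_j\one,\ \xi_j),\qquad W[\eta]=V_J\vee\mathbf 0 .
\]
For $x\in\mathbb R$, define an integer system by
\[
U_0=-\infty\cdot\one,\qquad U_j=\Phi(U_{j-1}\vee\ceil{u_j-x}\one,\ \xi_j),\qquad Z_x[\eta]=U_J\vee\ceil{-x}\one .
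\]

\begin{lemma}\label{lem:Rounding}
The vector $Z_x[\eta]$ does not decrease when a point is added to $\eta$. For fixed times and i.i.d.\ marks, it has the same law as $\ceil{W[\eta]-x\one}$.
\end{lemma}

\begin{IEEEproof}
Adding a point inserts one step in the recursion for $U$. By Lemma~\ref{lem:Attractive}, this step does not lower the state and all later steps preserve order. This proves the first claim.

The map $h\mapsto\ceil{h-x}$ is nondecreasing and commutes with integer shifts. So the optional blocks requested at a workload $w$ are also a set of lowest optional blocks at $\ceil{w-x\one}$. They differ from the choice of the scheme there only in how ties are resolved. Hence
\begin{equation}\label{eq:Commute}
\ceil{\Phi(w,\xi)-x\one}\text{ is a permutation of }\Phi(\ceil{w-x\one},\xi),
\qquad
\ceil{D(w,\xi)-x}=D(\ceil{w-x\one},\xi).
\end{equation}
Suppose that $\ceil{V_{j-1}-x\one}$ and $U_{j-1}$ have the same law. Rounding commutes with $\vee$, and $\xi_j$ is independent of both vectors. By \eqref{eq:Commute}, the sorted versions of $\ceil{V_j-x\one}$ and $U_j$ then have the same law. Both vectors are exchangeable, so they have the same law. The second claim follows by induction.
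\end{IEEEproof}

\begin{theorem}\label{thm:Association}
Under Assumption~\ref{ass:Poisson} and any scheme, the vector $\ceil{W(t)-x\one}$ is associated for every $t\ge0$ and $x\in\mathbb R$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:Rounding}, this vector has the law of $Z_x[\eta_t]$, which is a nondecreasing function of the Poisson process $\eta_t$. Apply Proposition~\ref{prop:Harris}.
\end{IEEEproof}

Next we bound the marginals by the Cavity Queue of \cite{SBB17}.

\begin{definition}
The {\em Cavity Queue} is the $M/GI/1$ queue with arrival rate $\lambda$ whose service time $X$ is distributed as $\sigma^1$ for a request of random size $\kappa$. Its load is $\lambda E[X]=\rho$, and $\tilde W$ denotes its stationary workload.
\end{definition}

Let $Y$ be independent of $\tilde W$, with density $P(X>y)/E[X]$ on $y>0$. The Pollaczek--Khinchine formula \cite{Asm03} represents $\tilde W$ as a geometric sum of copies of $Y$, so that
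\begin{equation}\label{eq:PK}
P(\tilde W>x)=\rho\,P(\tilde W+Y>x),\qquad x\ge0 .
\end{equation}

\begin{lemma}\label{lem:Marginal}
For every $t\ge0$, $W^1(t)\le^{st}\tilde W$.
\end{lemma}

\begin{IEEEproof}
Let $\bar F_t(x)=P(W^1(t)>x)=P(Z_x^1[\eta_t]\ge1)$. By Lemma~\ref{lem:Rounding}, $\bar F_t(x)$ increases in $t$ to a limit $\bar F(x)$.

Fix $x\ge0$ and let $\Psi(w)=\frac1m\sum_i(w^i-x)^+$. Between arrivals, $\Psi(W(t))$ decreases at rate $N_x(W(t))/m$, whose mean is $\bar F_t(x)$ by exchangeability. By Lemma~\ref{lem:OneStep} and \eqref{eq:Tint}, an arrival at workload $w$ increases $\Psi$ by at most $\Psi(w+\sigma)-\Psi(w)$. The mean of this bound over the mark is
\[
\frac1m\sum_{i=1}^m\int_0^\infty P(X>y)\,1_{\{w^i+y>x\}}\,dy .
\]
The compensation formula for Poisson processes gives
\[
0\le E[\Psi(W(t))]\le\int_0^t\bigl(\rho\,E[\bar F_u(x-Y)]-\bar F_u(x)\bigr)\,du .
\]
Dividing by $t$ and letting $t\to\infty$, we get $\bar F(x)\le\rho\,E[\bar F(x-Y)]$ for all $x\ge0$.

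Let $\Delta=\sup_{x\in\mathbb R}(\bar F(x)-P(\tilde W>x))$. The difference vanishes for $x<0$, so $\Delta\ge0$. Subtracting \eqref{eq:PK} gives $\Delta\le\rho\Delta$. Hence $\Delta=0$.
\end{IEEEproof}

\begin{theorem}\label{thm:Bound}
Let Assumption~\ref{ass:Poisson} hold, with any size law $\pi$, and consider any scheme, for instance $\WF$, $\BS$ or $\BR$. Let $\tilde W^1,\ldots,\tilde W^m$ be independent copies of $\tilde W$, and let $\sigma$ be an independent uniform balanced vector of sum $k$. Then, for all $k$ and $n$,
\begin{equation}\label{eq:Bound}
D_n^k\le^{st}\max_{i:\,\sigma^i>0}(\tilde W^i+\sigma^i).
\end{equation}
If $\beta_k\le m$, then also
\begin{equation}\label{eq:Redundancy}
P(D_n^k>1+x)\le\frac{\beta_k}{\beta_k-k+1}\,P(\tilde W>x).
\end{equation}
As $n\to\infty$, $D_n^k$ increases stochastically to a steady state delay $D^k$, which satisfies the same bounds.
\end{theorem}

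\begin{IEEEproof}
Fix $x\in\mathbb R$, a set $S$ of servers, and integers $(j^i)_{i\in S}$. The inequality $w^i+j^i\le x$ is equivalent to $\ceil{w^i-x}\le-j^i$. Also, $P(\eta^n\subset\eta_t)\to1$ as $t\to\infty$. Lemma~\ref{lem:Rounding} therefore gives
\begin{align}
P(W_n^i+j^i\le x,\ i\in S)&=P(Z_x^i[\eta^n]\le-j^i,\ i\in S)\nonumber\\
&\ge\limsup_{t\to\infty}P(Z_x^i[\eta_t]\le-j^i,\ i\in S)
\ \ge\ \prod_{i\in S}P(\tilde W+j^i\le x).\label{eq:Product}
\end{align}
The last step uses Theorem~\ref{thm:Association}, \eqref{eq:Orthant} and Lemma~\ref{lem:Marginal}.

By Lemma~\ref{lem:OneStep}, $D_n^k\le\max_{i:\sigma^i>0}(W_n^i+\sigma^i)$, where $\sigma$ comes from the mark of request $n$ and is independent of $W_n$. Conditioning on $\sigma$ and applying \eqref{eq:Product} proves \eqref{eq:Bound}.

If $\beta_k\le m$, then $D_n^k-1$ is the $k$th smallest workload among $\beta_k$ random servers. It exceeds $x$ only if at least $\beta_k-k+1$ of these workloads do. Markov's inequality and \eqref{eq:Product} with $|S|=1$ give \eqref{eq:Redundancy}.

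Finally, \eqref{eq:Commute} gives $P(D_n^k\le x)=P(D(Z_x[\eta^n],\xi)\le0)$ for an independent mark $\xi$ of size $k$. The function $D(\cdot,\xi)$ is nondecreasing, being the maximum of the non-optional heights and an order statistic of the optional ones. So this probability is nonincreasing in $n$. The limit law is proper by \eqref{eq:Bound}, and both bounds pass to the monotone limit.
\end{IEEEproof}

In \cite[Theorem 5]{SBB17}, inequality \eqref{eq:Bound} is proved for $\le^{icx}$, and only for those $\pi$ that make the $\BR$ routing vector associated. That condition excludes, for example, a fixed size $k<m$. For $k=1$, the right side of \eqref{eq:Bound} is exactly the steady state delay under $\BR$. So in steady state $\WF$ and $\BS$ improve on $\BR$ in the sense of $\le^{st}$ for $k=1$, as they do for $k\ge m$.

\begin{corollary}\label{cor:Mean}
Let Assumption~\ref{ass:Poisson} hold with $\pi$ supported on $\{1,\ldots,m\}$, and let $\alpha_k\le m$. Let $q_0>0$ solve $\rho(e^{q_0}-1)=q_0$, and set $R_k=\alpha_k/(\alpha_k-k+1)$. Under $\WF$ or $\BS$,
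\[
P(D^k>1+x)\le R_k\,e^{-q_0x}\quad(x\ge0),\qquad E[D^k]\le1+\frac{1+\log R_k}{q_0}.
\]
\end{corollary}

\begin{IEEEproof}
Here $X\in\{0,1\}$, so $\tilde W$ is the workload of an $M/D/1$ queue of load $\rho$. Lundberg's inequality \cite{Asm03} states that $P(\tilde W>x)\le e^{-q_0x}$. Apply \eqref{eq:Redundancy} and integrate $\min\{1,R_ke^{-q_0x}\}$.
\end{IEEEproof}

\section{Impact of Coding Rate}\label{sec:Scaling}

We now compute the limit of $D^k/\log R_k$ for codes of high rate. Consider a sequence of systems with $m\to\infty$, each satisfying Assumption~\ref{ass:Poisson} with the same load $\rho\in(0,1)$. The law $\pi$, the code, and a tagged size $k$ may depend on $m$. We assume that $\alpha_j\le m$ for $j=k$ and for all $j$ in the support of $\pi$, so that $\WF$ and $\BS$ coincide.

Let $\nu_m$ be the law on $[0,1]$ that gives mass $j\pi_j/E[\kappa]$ to $j/m$. For a law $\nu$ on $[0,1]$, set
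\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\rho\int_{[0,1]}\frac{\log(1+p(e^\theta-1))}{p}\,\nu(dp),\qquad
q=\sup\{\theta>0:\Lambda(\theta)<\theta\},
\end{equation}
where the integrand is $e^\theta-1$ at $p=0$. The function $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\rho$. Hence $q\in(0,\infty]$. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:Scaling}
In this setting, suppose that $\nu_m$ converges weakly to $\nu$, that $R_k\to\infty$, and that
\begin{equation}\label{eq:Overhead}
\frac{E[\alpha_\kappa-\kappa]}{E[\kappa]}=O(1/R_k).
\end{equation}
Then, under $\WF$ or $\BS$, and with $1/\infty=0$,
\[
\frac{D^k}{\log R_k}\to\frac1q\quad\text{in probability},\qquad\frac{E[D^k]}{\log R_k}\to\frac1q .
\]
\end{theorem}

Suppose first that all files have the same size $k\to\infty$, with $k/m\to p$ and $\alpha_k-k=o(k)$. Then the hypotheses hold with $\nu=\delta_p$. If $p=0$, then $q=q_0$, so the constant in Corollary~\ref{cor:Mean} is exact. If $0<p<\rho$, then $q$ is the positive root of
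\begin{equation}\label{eq:qp}
\rho\log(1+p(e^q-1))=pq .
\end{equation}
If $p\ge\rho$, then $q=\infty$ and the delay is $o(\log R_k)$.

Next let $\pi$ be {\it Binomial}$(m,p)$ with the size $0$ removed, where $0<p<\rho$, and let $\alpha_j=\min\{j+2,m\}$. This corresponds to the simulations in \cite[Section VI-B]{SBB17}, which suggested a growth like $\log\log k$ for workload aware delivery. Here $\nu=\delta_p$, the left side of \eqref{eq:Overhead} is $O(1/m)$, and $k/3\le R_k\le k$. Hence $E[D^k]\sim(\log k)/q$ for any $k\to\infty$ with $k\le m$, where $q$ is given by \eqref{eq:qp}. The choice $\alpha_j=j$ gives the same asymptotics for $\BR$. So two redundant blocks do not change the leading term.

\section{Conclusions}\label{sec:Conclusions}

With equal chunk sizes, counting unfinished blocks turns the workload recursion into a monotone one. Delivery policies and codes can then be compared on sample paths for any input. Rounding to whole blocks also reveals an association property of workload aware policies under Poisson input, which yields bounds on delay quantiles for any number of servers.

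Two questions are not settled here. First, our proofs use equal chunk sizes, and we make no claim about the extension to random chunk sizes in \cite[Section V]{SBB17}. Second, for $1<k<m$ we do not know whether the steady state delay under $\WF$ or $\BS$ is smaller than under $\BR$ in the sense of $\le^{st}$. Theorem~\ref{thm:Bound} gives this order against independent queues only, and Proposition~\ref{prop:Sharp} shows that the comparison with $\BR$ can fail before steady state.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:OneStep}}

By \eqref{eq:Tadd}, exactly $T_y(w+b)-T_y(w+\ell_k\one)$ optional blocks have height above $y$. The scheme leaves out the $\beta_k-k$ highest optional blocks. So the number of requested optional blocks above $y$ is
\[
\bigl(T_y(w+b)-T_y(w+\ell_k\one)-(\beta_k-k)\bigr)^+ .
\]
Adding $T_y(w+\ell_k\one)$ gives \eqref{eq:OneStep}.

The vector $s'$ requests the first $\ell_k$ blocks of every server and some set of $k-m\ell_k$ optional blocks. For every $y$, it thus requests at least as many blocks above $y$ as the scheme does. This compares the greatest heights, and \eqref{eq:Tadd} gives $\Phi(w,\xi)\tle w+s'$.

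\subsection{Proof of Lemma~\ref{lem:Preserve}}

(i) Adding a multiple of $\one$ only shifts $y$, so we may assume that $b\in\{0,1\}^m$. For $j\in\mathbb Z$, let $f(j)$ be the sum of the $b^i$ with $1\le i\le\min\{j,m\}$. Since $w$ is sorted, the servers with $w^i+1>y$ are the first $N_{y-1}(w)$ servers. By \eqref{eq:Tadd} and \eqref{eq:TN},
\[
T_y(w+b)=T_y(w)+f\bigl(T_{y-1}(w)-T_y(w)\bigr).
\]
The same identity holds for $w'$, with the same $f$. All increments of $f$ are $0$ or $1$. Hence $(u,v)\mapsto v+f(u-v)$ is nondecreasing in each variable on $\mathbb Z^2$, and the claim follows.

(ii) For $y\ge0$ we have $T_y((w-\tau\one)^+)=T_{y+\tau}(w)$, which gives the inequality for such $y$. For $y<0$ and any $v\ge\mathbf 0$, \eqref{eq:TN} gives $T_y(v)=T_{y+1}(v)+m$. This extends the inequality to all $y$.

\subsection{Proof of Proposition~\ref{prop:Sharp}}

Take $\alpha_k=k$. Under both policies $P(D_2^k>1)=E[h(N_0(W_2))]$, where $h(j)$ is the probability that a uniform set of $k$ servers meets a given set of $j$ servers. We first let $\pi$ be concentrated on one size other than $k$. Stability and the strict inequality persist when a small mass is then moved to $k$.

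{\em Case $k\ge2$.} Let $\pi_1=1$, $\alpha_1=m$ and $\lambda=\log m$, so that $\rho<1$. Condition on $\tau_0=u$. If $u\ge1$, request $1$ finds the system empty and the two policies agree in law. Let $u<1$. Under $\BS$, the nonzero workloads just after request $1$ are $(1,1-u)$. Under $\BR$ they are the same, except that with probability $1/m$ there is the single nonzero workload $2-u$. Average over the exponential time $\tau_1$. The mean of $h(N_0(W_2))$ from the first state minus that from the second is
\[
\bigl(1-e^{-\lambda(1-u)}\bigr)\bigl(h(2)-h(1)-e^{-\lambda}h(1)\bigr)
=\bigl(1-e^{-\lambda(1-u)}\bigr)\,\frac km\Bigl(\frac{m-k}{m-1}-\frac1m\Bigr)>0 .
\]

{\em Case $k=1$.} Let $\pi_{m+1}=1$, $\alpha_{m+1}=2m$ and $\lambda=1/2$, so that $\rho\le3/4$. If $w$ is the workload just after request $1$, then the conditional probability of $D_2^1>1$ is $\frac1m\sum_i(1-e^{-\lambda w^i})$. If $\tau_0\ge2$, the two policies agree in law. If $\tau_0<2$, request $1$ finds one server strictly more loaded than the others, whose workloads are equal. It sends one block to each server and one extra block. Under $\BS$ the extra block avoids the most loaded server, while under $\BR$ it goes there with probability $1/m$. Strict concavity of $z\mapsto1-e^{-\lambda z}$ gives the result.

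\subsection{Proof of Lemma~\ref{lem:Attractive}}

The inequality $z\le\Phi(z,\xi)$ is clear. Define $L_j\in\mathbb Z^m$ for $j\in\mathbb Z$ as follows: $L_0=\mathbf 0$, and $L_{j+1}-L_j$ is the unit vector of the server in position $1+(j\bmod m)$ of the priority order. Set
\[
G_j(z)=(z+b)\wedge\bigl((z+\ell_k\one)\vee L_j\bigr).
\]
As $j$ runs through $\mathbb Z$, $G_j(z)$ rises from $z+\ell_k\one$ to $z+b$. It acquires the optional blocks one at a time, in order of height and then of priority. Hence $\Phi(z,\xi)=G_j(z)$ for any $j$ with $|G_j(z)-z|=k$, and such a $j$ exists. Fix one.

The vector $G_j(z)-z=b\wedge(\ell_k\one\vee(L_j-z))$ is nonincreasing in $z$, so $|G_j(z')-z'|\le k$. Therefore $\Phi(z',\xi)=G_{j'}(z')$ for some $j'\ge j$. Since $G_j(z)$ is nondecreasing in both $j$ and $z$, we get $\Phi(z,\xi)\le\Phi(z',\xi)$.

\subsection{Proof of Theorem~\ref{thm:Scaling}}

We use the process on $(-\infty,0)$ of Section~\ref{sec:Bounds}, with the tagged request arriving at time $0$. Write $R=R_k$ and $r=\alpha_k-k+1=\alpha_k/R$. The tagged delay is one plus the $r$th largest workload among the $\alpha_k$ servers that hold the file.

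Let $\cG$ be generated by the arrival times and the sizes. Let $A^i(t)$ be the sum of the entries $\sigma^i$ over the marks in $\eta_t$. Given $\cG$, $A^i(t)$ is a sum of independent Bernoulli variables, and
\[
K_t(\theta):=\log E[e^{\theta A^1(t)}\mid\cG]=\sum_{\eta_t}\log\Bigl(1+\frac{\kappa}{m}(e^\theta-1)\Bigr),
\]
where the sum runs over the sizes $\kappa$ of the requests in $\eta_t$. Let $\Lambda_m$ be given by \eqref{eq:Lambda} with $\nu_m$ in place of $\nu$. For $\theta>0$, $K_t(\theta)$ and its derivative $K_t'(\theta)$ are compound Poisson variables with jumps in $[0,\theta]$ and $[0,1]$ respectively. Since $\lambda=\rho m/E[\kappa]$, their means are $t\Lambda_m(\theta)$ and $t\Lambda_m'(\theta)$. The integrand in \eqref{eq:Lambda} and its $\theta$-derivative are continuous in $p\in[0,1]$, so $\Lambda_m\to\Lambda$ and $\Lambda_m'\to\Lambda'$ pointwise.

{\em Upper bound.} Fix $0<\theta<q$. By convexity $\Lambda(\theta)<\theta$, so we can choose $\gamma\in(0,1]$ with $e^{\gamma\theta}\Lambda(\theta)<\theta$. Under $\BR$,
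\[
W^1[\eta^n]\le\sup_{t\ge0}(A^1(t)-t)\le\sup_{j=1,2,\ldots}(A^1(j)-j+1).
\]
Apply Theorem~\ref{thm:Workload} given $\cG$ to the function $\sum_ie^{\theta w^i}$. By exchangeability we obtain, under $\BS$,
\[
E[e^{\theta W^1[\eta^n]}\mid\cG]\le M:=\sum_{j\ge1}e^{K_j(\theta)-\theta(j-1)} .
\]
For $z\in[0,\theta]$ we have $e^{\gamma z}-1\le\gamma e^{\gamma\theta}z$. Subadditivity of $z\mapsto z^\gamma$ and the exponential formula for compound Poisson variables then give
\[
E[M^\gamma]\le e^{\gamma\theta}\sum_{j\ge1}\exp\bigl(j\gamma(e^{\gamma\theta}\Lambda_m(\theta)-\theta)\bigr)\le C
\]
for all large $m$, where $C$ does not depend on $m$. By Markov's inequality, as in \eqref{eq:Redundancy},
\[
P(D_n^k>1+x\mid\cG)\le\min\{1,RMe^{-\theta x}\}\le(RMe^{-\theta x})^\gamma .
\]
Taking expectations and letting $n\to\infty$ gives $P(D^k>1+x)\le C(Re^{-\theta x})^\gamma$. Therefore
\[
E\bigl[(D^k-1-\theta^{-1}\log R)^+\bigr]\le\frac{C}{\gamma\theta}.
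\]
Since $\theta<q$ is arbitrary, $E[(D^k/\log R-1/q)^+]\to0$. This completes the proof if $q=\infty$.

{\em Lower bound.} Let $q<\infty$, so that $\Lambda(q)=q$. On $[0,q]$, the function $\Lambda'$ is continuous and nondecreasing, starts at $\rho<1$, and has average $1$. Hence $v:=\Lambda'(q)>1$. Fix $0<\delta<v-1$ and set
\[
t=\frac{\log R}{q(v-1+3\delta)},
\]
which tends to infinity. The variances of $K_t(q)$ and $K_t'(q)$ are $O(t)$. So the event
\[
\mathcal E=\bigl\{K_t(q)\ge q(1-\delta/2)t,\ \ |K_t'(q)-vt|\le\delta t/2\bigr\}\in\cG
\]
has probability tending to one.

Tilt the conditional law of $A^1(t)$ by $e^{qA^1(t)}$. Under the tilted law, $A^1(t)$ is a sum of independent Bernoulli variables with total mean $K_t'(q)$, so its variance is at most $K_t'(q)$. On $\mathcal E$ and for large $m$, Chebyshev's inequality shows that $|A^1(t)-vt|\le\delta t$ with tilted probability at least $1/2$. Undoing the tilt, we get, on $\mathcal E$ and for large $m$,
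\[
P\bigl(A^1(t)\ge(v-\delta)t\mid\cG\bigr)\ge\tfrac12e^{K_t(q)-q(v+\delta)t}\ge e^{-q(v-1+2\delta)t}=\frac{e^{q\delta t}}{R}.
\]

By symmetry we may assume that the tagged file is held by servers $1,\ldots,\alpha_k$. Let $H$ be the number of these servers with $A^i(t)\ge(v-\delta)t$. On $\mathcal E$ we have $E[H\mid\cG]\ge re^{q\delta t}$. We use three facts from \cite{JoP83}: a uniformly permuted vector is negatively associated, a union of independent negatively associated families is negatively associated, and increasing functions of disjoint parts of such a family have nonpositive covariance. Applied to the vectors $\sigma$, they give $\mathrm{Var}(H\mid\cG)\le E[H\mid\cG]$. Hence $H\ge\frac12re^{q\delta t}$ with probability tending to one.

Choose $n=n(m)$ so that $P(\eta_t\subset\eta^n)\to1$, and run $\BS$ on $\eta^n$. Let $B$ count the blocks that the requests in $\eta_t\cap\eta^n$ have on servers $1,\ldots,\alpha_k$ but do not use. A request of size $j$ leaves $\alpha_j-j$ blocks unused. By exchangeability and \eqref{eq:Overhead},
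\[
E[B]\le\frac{\alpha_k}{m}\,\lambda t\,E[\alpha_\kappa-\kappa]=\alpha_k\rho t\,\frac{E[\alpha_\kappa-\kappa]}{E[\kappa]}=O(rt).
\]
By Markov's inequality, with probability tending to one we have both $H-B\ge r$ and $\eta_t\subset\eta^n$.

On this event, at least $r$ of the servers counted by $H$ contribute nothing to $B$. Since $\sigma\le b$ for every request, each such server $i$ receives at least $A^i(t)\ge(v-\delta)t$ blocks during $[-t,0)$. Its workload at time $0$ is then at least $(v-1-\delta)t$. Thus, with probability tending to one,
\[
D_n^k\ge(v-1-\delta)t=\frac{v-1-\delta}{v-1+3\delta}\cdot\frac{\log R}{q}.
\]
By Theorem~\ref{thm:Bound}, $D_n^k\le^{st}D^k$. Letting $\delta\to0$ shows that $(1/q-D^k/\log R)^+\to0$ in probability. This variable is bounded, so it also tends to zero in mean. Together with the upper bound, this proves the theorem.

\end{document}
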